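\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title[Clustering and Cycling in Self-Attention]{Clustering and Cycling in Self-Attention: Token Dynamics beyond Positive Definite Query--Key Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A deep stack of self-attention layers can be modeled as a system of interacting particles, the tokens. When the value matrix is the identity and the query--key matrix is symmetric positive definite, Geshkovski, Letrouit, Polyanskiy and Rigollet proved that the rescaled tokens converge from every initial condition. Their simulations suggest that the assumption on the query--key matrix is unnecessary, and they left this question open. We show that their theorem is false without it. A token can move forever for certain symmetric indefinite matrices, for certain non-symmetric matrices arbitrarily close to the identity, and, with high probability, for a large random matrix. We also prove that clustering nevertheless occurs for every symmetric matrix, whatever its signature and rank. From every initial condition, the tokens approach the stationary points of a quadratic form on a limit polytope. From almost every initial condition, each token converges to a vertex of that polytope. The examples show that the first statement needs symmetry and that the second cannot hold for all initial conditions.
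\end{abstract}

\maketitle

\section{Introduction}
Self-attention is the operation through which the tokens of a transformer exchange information \cite{vaswani}. Each token scores the others using a bilinear form, given by the query--key matrix $B$, and is then displaced by a softmax-weighted average of their values. Treating depth as time turns a stack of such layers into a system of differential equations \cite{sander,glpr}, whose long-time behavior describes the representations formed by a deep network.

A basic result on this system is the clustering theorem of Geshkovski, Letrouit, Polyanskiy and Rigollet \cite[Theorem 3.1]{glpr}. Suppose that the value matrix is the identity and that $B$ is symmetric positive definite. Then, from every initial condition, each rescaled token converges either to the origin or to a boundary point of a convex polytope. Nothing in the architecture forces $B$ to be definite. The same work reports simulations with random query--key matrices in which the conclusion appears unchanged, and leaves open whether the assumption can be removed.

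Later results on this model retain a sign condition. Alcalde, Fantuzzi and Zuazua \cite{afz} prove clustering for its hardmax version with positive definite $B$. Alcalde, Geshkovski and Ruiz-Balet \cite{agr} identify the hardmax update with a Frank--Wolfe step and analyze the positive and negative semidefinite cases. More general matrices have been treated in other models, including tokens constrained to a sphere \cite{perspective,burger}, causally masked attention \cite{kpr}, and Gaussian token distributions \cite{castin}. Pham et al.\ \cite{pham} give conditions under which the unrescaled tokens tend to zero or diverge. To our knowledge, no clustering theorem is available for the model of \cite{glpr} with an indefinite matrix. This leaves two questions: (1) do the tokens converge from every initial condition when $B$ is not positive definite, and (2) if not, what form of clustering survives?

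We answer (1) in the negative and resolve (2) for all symmetric matrices. For (1), we construct a symmetric indefinite matrix and an initial condition for which one token has no limit (Theorem~\ref{thm:symcycle}). A second construction does the same for small non-symmetric perturbations of the identity, and carries over to large random matrices (Theorem~\ref{thm:rot} and Corollary~\ref{cor:random}). For (2), we view the motion of each token as an entropic conditional gradient flow for the quadratic form $z\T Bz$. This shows that all tokens approach a set of stationary points (Theorem~\ref{thm:every}). For indefinite $B$ that set can be a continuum, so further arguments are needed to obtain limits. We combine a volume estimate with a coalescence argument for the Markov chain defined by the attention weights, and prove that from almost every initial condition each token converges to a vertex of the limit polytope (Theorem~\ref{thm:ae}). Whether this last statement extends to non-symmetric matrices remains open.

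\section{Self-attention dynamics and the limit polytope}

\noindent\textbf{Self-attention dynamics.}
Fix integers $n,d\geq1$ and a matrix $B=W_Q\T W_K\in\R^{d\times d}$, where $W_Q$ and $W_K$ are the query and key weights. With the identity as value matrix, the tokens $x_1,\dots,x_n\in\R^d$ evolve by
\begin{equation}\label{eq:x}
\dot x_i=\sum_{j}P_{ij}x_j,\qquad P_{ij}=\frac{\exp(x_i\T Bx_j)}{\sum_k\exp(x_i\T Bx_k)}.
\end{equation}
The vector field is smooth and $\max_i|\dot x_i|\leq\max_i|x_i|$. Solutions therefore exist for all $t\in\R$, and can be specified by their value at any one time. As in \cite{glpr}, we study the rescaled tokens $z_i=e^{-t}x_i$. Write
\[
\beta(t)=e^{2t},\qquad q(z)=z\T Bz,\qquad g_{ij}=z_i\T Bz_j,\qquad m_i=\sum_jP_{ij}z_j,
\]
and $P_i(A)=\sum_{j\in A}P_{ij}$ for a set $A$ of indices. Then $P_{ij}$ is proportional to $e^{\beta g_{ij}}$ and
\begin{equation}\label{eq:z}
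\dot z_i=m_i-z_i .
\end{equation}
Let $\Delta_n$ be the probability simplex and $\mathsf H$ the Shannon entropy. The row $P_i$ maximizes $\sum_jp_jg_{ij}+\beta^{-1}\mathsf H(p)$ over $p\in\Delta_n$. Comparing it with a point mass gives
\begin{equation}\label{eq:gibbs}
z_i\T Bm_i\geq\max_jg_{ij}-\beta^{-1}\log n .
\end{equation}

\medskip
\noindent\textbf{The limit polytope.}
Let $\cK_t$ be the convex hull of $z_1(t),\dots,z_n(t)$. As $P-I$ is a Markov generator, \eqref{eq:z} expresses each $z_i(t)$ as a convex combination of the $z_j(s)$ whenever $s\leq t$. The sets $\cK_t$ thus decrease to $\cK=\bigcap_{t\geq0}\cK_t$, which contains every limit point of every token. If all tokens converge along some sequence of times tending to infinity, then $\cK$ is the convex hull of their limits along it. Hence $\cK$ is a polytope with at most $n$ vertices.

The \emph{stationary set} is
\[
\cS=\{w\in\cK:\ w\T By\leq q(w)\text{ for all }y\in\cK\}.
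\]
For symmetric $B$, these are the first-order stationary points for the maximization of $q$ over $\cK$. We call $w\in\cK$ a \emph{strict vertex} if $w\T By<q(w)$ for all $y\in\cK\setminus\{w\}$. Such a point is the unique maximizer of a linear function on $\cK$, so it is indeed a vertex.

\section{Clustering for symmetric matrices}
In this section $B$ is an arbitrary symmetric matrix. By \eqref{eq:z}, token $i$ linearizes $q$ at its current position, maximizes the linearization over $\cK_t$ with an entropic penalty, and moves toward the maximizer. We measure its progress by the Frank--Wolfe gap
\[
\gamma_i(t)=\max_{y\in\cK_t}z_i\T B(y-z_i)=\max_jg_{ij}-g_{ii}\geq0 .
\]

\subsection{Behavior from every initial condition}
The first result makes no assumption on the tokens. It is proved in Section~\ref{pf:every}.

\begin{theorem}[Approach to the stationary set]\label{thm:every}
Let $B$ be symmetric. For every initial condition and every $i$, the following hold.
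\begin{enumerate}
\item The limit $F_i=\lim_{t\to\infty}q(z_i(t))$ exists, and
\[
\int_0^\infty\gamma_i\,dt\leq\frac12\Big(\max_{\cK_0}q-q(z_i(0))+\log n\Big).
\]
\item Every limit point of $z_i$ lies in $\cS$. If $\cS$ is finite, then $z_i$ converges.
\item If $F_i=\max_jF_j$, then $z_i$ converges to a strict vertex of $\cK$.
\end{enumerate}
\end{theorem}

\begin{remark}[The stationary set]
If $w\in\cS$ lies in the relative interior of a face with direction space $E$, then $Bw\perp E$. In particular $\cS\subset\partial\cK\cup\ker B$. Two such points differ by a vector of $E$ that is $B$-orthogonal to $E$, so $\cS$ is finite whenever $B$ is nondegenerate on the direction space of every face. This is automatic for positive definite $B$, and part (2) then recovers \cite[Theorem 3.1]{glpr}. An indefinite matrix can be degenerate on a face even if it is invertible.
\end{remark}

\begin{remark}[Negative semidefinite matrices]
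If $B\preceq0$, then $q$ is concave and every point of $\cS$ maximizes $q$ over $\cK$. All the $F_i$ are then equal, so part (3) applies to every token. Distinct strict vertices $v,v'$ would satisfy $q(v-v')>0$. Hence all tokens converge to a single point, from every initial condition.
\end{remark}

\subsection{Convergence from almost every initial condition}
Our main positive result removes the finiteness assumption on $\cS$ and identifies the limits. Its proof is in Section~\ref{pf:ae}.

\begin{theorem}[Clustering at the vertices]\label{thm:ae}
Let $B$ be symmetric. For Lebesgue-almost every initial condition in $(\R^d)^n$, each token $z_i$ converges to a strict vertex of $\cK$. Moreover, there is $c>0$, depending on the initial condition, such that $P_{ik}(t)\leq\exp(-ce^{2t})$ for all large $t$ whenever $z_i$ and $z_k$ have different limits.
\end{theorem}

\begin{remark}[Low rank]
The rank of $B$ is at most the dimension of the attention head, which is usually smaller than $d$. Theorem~\ref{thm:ae} covers this case, and gives convergence also of the components in $\ker B$, which do not enter the scores.
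\end{remark}

\section{Failure of convergence}

\subsection{Cycling under symmetric matrices}
For positive definite $B$, the tokens converge from all initial conditions. The next result, proved in Section~\ref{pf:symcycle}, shows that for indefinite $B$ the exceptional set in Theorem~\ref{thm:ae} can contain trajectories with no limit.

\begin{theorem}[A symmetric counterexample]\label{thm:symcycle}
There are a symmetric matrix $B\in\R^{11\times11}$ and an initial condition with $n=25$ for which one of the rescaled tokens does not converge. Such an initial condition also exists for every symmetric matrix with at least $8$ positive and $5$ negative eigenvalues.
\end{theorem}

In the example, $24$ tokens converge to eight vertices and the last token is balanced between them. Its attention is decided by offsets of polynomial size in $t$, which vanish after rescaling. Although $B$ is symmetric, the offsets at two times $t$ and $t'$ interact through $(t-t')$ times an antisymmetric matrix. This produces a rotation that keeps the token moving along a continuum of stationary points.

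\subsection{Cycling under non-symmetric matrices}
Without symmetry, a token need not even approach $\cS$. Identify $\R^4$ with $\mathbb C^2$ and define $B_\theta$ by
\[
(\zeta,\chi)\T B_\theta(\zeta',\chi')=\re\big(e^{-\ii\theta}\bar\zeta\zeta'\big)+\re\big(\bar\chi\chi'\big).
\]
For $\theta\in(0,\pi/3)$ the symmetric part of $B_\theta$ is positive definite, and $B_\theta\to I$ as $\theta\to0$.

\begin{theorem}[A counterexample near the identity]\label{thm:rot}
Let $\theta\in(0,\pi/3)$, let $k>2\pi/\theta$ be an integer, and let $B=B_\theta$. There is an initial condition with $n=2k+1$ for which one of the rescaled tokens does not converge and has no limit point in $\cS$.
\end{theorem}

The trajectory resembles the cycles of best-response dynamics in games \cite{shapley,gh}. A large random matrix restricts to $B_\theta$ on some subspace, which gives the following consequence.

\begin{corollary}[Random matrices]\label{cor:random}
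Let the entries of $B\in\R^{d\times d}$ be independent samples from a fixed law with a density, mean zero and finite variance. With probability tending to $1$ as $d\to\infty$, there is an initial condition with $n=19$ for which one of the rescaled tokens does not converge.
\end{corollary}

Both statements are proved in Section~\ref{pf:rot}.

\section{Proofs of main results}
Constants $c,C>0$ may depend on $B$, $n$, $d$ and the trajectory, but not on time, and may change from line to line. The notation $o(1)$ refers to $t\to\infty$.

We start with two monotone quantities. The first inequality below is a continuous-time form of the conditional gradient estimate of Ghadimi \cite{ghadimi}, which Marks, Rioux and Passeggeri \cite{mrp} apply to averaged entropic steps for quadratic objectives of arbitrary signature. The second is the monotonicity of pairwise distances from \cite{glpr}, which requires only symmetry; see also \cite{pham}.

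\begin{lemma}[Monotone quantities]\label{lem:mono}
If $B$ is symmetric, then for all $i$ and $k$,
\[
\frac d{dt}\Big(q(z_i)-\beta^{-1}\log n\Big)\geq2\gamma_i
\qquad\text{and}\qquad
\frac d{dt}\,q(x_i-x_k)\geq0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:z} and \eqref{eq:gibbs}, $\frac d{dt}q(z_i)=2(z_i\T Bm_i-g_{ii})\geq2\gamma_i-2\beta^{-1}\log n$. Since $\frac d{dt}\beta^{-1}=-2\beta^{-1}$, the first claim follows. Next, $(x_i-x_k)\T Bx_j$ equals $\log P_{ij}-\log P_{kj}$ up to a term independent of $j$. The rows of $P$ sum to one, so
\[
\frac d{dt}\,q(x_i-x_k)=2\sum_j(P_{ij}-P_{kj})(\log P_{ij}-\log P_{kj})\geq0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:every}}\label{pf:every}
The tokens remain in $\cK_0$, so $q(z_i)-\beta^{-1}\log n$ is bounded and nondecreasing. Integrating the first inequality of Lemma~\ref{lem:mono} proves (1).

The velocities $\dot z_j$ are bounded, so $\gamma_i$ is Lipschitz. Being nonnegative and integrable, it tends to zero. Therefore
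\begin{equation}\label{eq:rowmax}
\max_{y\in\cK_t}z_i\T By=q(z_i)+\gamma_i\longrightarrow F_i .
\end{equation}
Every limit point $w$ of $z_i$ thus satisfies $w\T By\leq F_i=q(w)$ for all $y\in\cK$. The set of limit points of a bounded continuous curve is connected, and (2) follows.

For (3), we record two consequences of the above. Lemma~\ref{lem:mono} gives $q(z_i)\leq F_i+\beta^{-1}\log n$ and $\beta q(z_i-z_j)=q(x_i-x_j)\geq-C$ for $t\geq0$. Since $2g_{ij}=q(z_i)+q(z_j)-q(z_i-z_j)$,
\begin{equation}\label{eq:upper}
g_{ij}\leq\tfrac12(F_i+F_j)+C\beta^{-1}.
\end{equation}
Moreover $P_{ij}\leq e^{\beta(g_{ij}-g_{ii})}$, so \eqref{eq:upper} yields
\begin{equation}\label{eq:down}
P_{ij}\leq e^{-c\beta}\quad\text{for all large $t$, whenever }F_j<F_i .
\end{equation}
A \emph{level} is a nonempty set of the form $L=\{i:F_i=F\}$. The next lemma is the main step in the proofs of both Theorem~\ref{thm:every}(3) and Theorem~\ref{thm:ae}.

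\begin{lemma}[Nearly closed levels converge]\label{lem:level}
Let $B$ be symmetric, let $L=\{i:F_i=F\}$ be a level, and set $\eta=\sum_{i\in L}P_i(L^c)$. Suppose that
\begin{equation}\label{eq:leak}
\int_0^T\beta\eta\,dt\leq CT\quad\text{for all }T\geq1 .
\end{equation}
Then every token in $L$ converges to a strict vertex.
\end{lemma}

\begin{proof}
Let $w$ be a limit point of $z_{i_0}$, where $i_0\in L$. It suffices to show that $w$ is a strict vertex, because the limit points of $z_{i_0}$ then form a connected subset of a finite set. We know that $w\in\cS$ and $q(w)=F$. Suppose, for a contradiction, that
\[
w\T By=F\quad\text{for some }y\in\cK\setminus\{w\}.
\]

\emph{Step 1: representing $w$ and $y$ at all times.} We use the continuous-time analog of absolute probability sequences \cite{blackwell}. Consider the equation
\begin{equation}\label{eq:adjoint}
\dot\pi=\pi-\pi P
\end{equation}
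for a row vector $\pi$. It preserves $\Delta_n$ when run backward in time, and by \eqref{eq:z} it keeps $\sum_j\pi_jz_j$ constant. Choose $t_l\to\infty$ with $z_{i_0}(t_l)\to w$, and let $\pi^l$ be the solution that equals the point mass at $i_0$ at time $t_l$. Along a subsequence $\pi^l(0)$ converges, so $\pi^l$ converges pointwise to a solution $\pi:[0,\infty)\to\Delta_n$. Similarly, since $y\in\cK_{t_l}$, we may start from weights representing $y$ at time $t_l$ and obtain a solution $\rho:[0,\infty)\to\Delta_n$. For all $t\geq0$,
\[
w=\sum_j\pi_j(t)z_j(t),\qquad y=\sum_j\rho_j(t)z_j(t).
\]
On $[0,t_l]$ we have $\frac d{dt}\pi^l(L^c)=\pi^l(L^c)-\sum_i\pi^l_iP_i(L^c)\geq-\eta$, and $\pi^l(L^c)$ vanishes at $t_l$. Hence
\begin{equation}\label{eq:outside}
\sum_{j\notin L}\pi_j(t)\leq\varepsilon(t):=\int_t^\infty\eta\,ds .
\end{equation}

\emph{Step 2: a set of good times.} By \eqref{eq:leak}, for $T\geq1$,
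\[
\beta(T)\varepsilon(T)\leq\sum_{l\geq0}e^{-2l}\int_{T+l}^{T+l+1}\beta\eta\,dt\leq CT .
\]
In particular $\varepsilon\to0$. Integration by parts gives
\[
\int_0^T\beta\varepsilon\,dt\leq\frac12\beta(T)\varepsilon(T)+\frac12\int_0^T\beta\eta\,dt\leq CT .
\]
By Markov's inequality, there is $R>0$ such that $\beta(\eta+\varepsilon)\leq R$ on a set of times $\mathcal T$ of infinite Lebesgue measure. After removing a bounded interval from $\mathcal T$, we also have $\eta\leq\frac12$ on $\mathcal T$.

Let $t\in\mathcal T$ and $i\in L$. Since $P_i(L)\geq\frac12$, \eqref{eq:upper} gives $\sum_je^{\beta g_{ij}}\leq2\sum_{j\in L}e^{\beta g_{ij}}\leq Ce^{\beta F}$. Thus $\beta(g_{ik}-F)\leq\log P_{ik}+C$ for every $k$. The $g_{ik}$ are bounded, so by \eqref{eq:outside},
\[
0=\beta(w\T By-F)=\sum_{i,k}\pi_i\rho_k\,\beta(g_{ik}-F)\leq\sum_{i\in L}\sum_k\pi_i\rho_k\log P_{ik}+C+C\beta\varepsilon .
\]
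Consequently, there is a constant $C_*$ such that
\begin{equation}\label{eq:cross}
\sum_{i\in L}\sum_k\pi_i\rho_k\log\frac1{P_{ik}}\leq C_*\quad\text{for all }t\in\mathcal T .
\end{equation}

\emph{Step 3: coalescence.} The difference $\nu=\pi-\rho$ solves \eqref{eq:adjoint}. With $\sgn0=0$, for almost every $t$,
\begin{equation}\label{eq:tv}
\frac d{dt}\|\nu\|_1=\sum_k\sgn(\nu_k)\dot\nu_k=\sum_{i,k}|\nu_i|P_{ik}\big(1-\sgn\nu_i\sgn\nu_k\big)\geq0 .
\end{equation}
As $w\neq y$, the number $\delta=\|\nu(0)\|_1/(2n)$ is positive. The entries of $\nu$ sum to zero, so by \eqref{eq:tv} there are, at each time, indices $i,k$ with $\nu_i\geq\delta$ and $\nu_k\leq-\delta$. They satisfy $\pi_i,\rho_k\geq\delta$, and \eqref{eq:outside} forces $i\in L$ once $\varepsilon(t)<\delta$. All terms in \eqref{eq:cross} are nonnegative, so $P_{ik}\geq e^{-C_*/\delta^2}$ for large $t\in\mathcal T$. The derivative in \eqref{eq:tv} is therefore at least $2\delta e^{-C_*/\delta^2}$ on a set of infinite measure. This contradicts $\|\nu\|_1\leq2$.
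\end{proof}

For the level with the largest value of $F$, \eqref{eq:down} implies \eqref{eq:leak}. Lemma~\ref{lem:level} now proves (3).\qed

\subsection{Proof of Theorem~\ref{thm:ae}}\label{pf:ae}
We verify \eqref{eq:leak} for every level, using two lemmas. The first says that, on a typical trajectory, tokens rarely divide their attention between well-separated targets, because doing so expands volume too quickly. Volume arguments have also been used to exclude mixed limits of best-response dynamics in potential games \cite{smk}.

\begin{lemma}[Divided attention is rare]\label{lem:volume}
Let $B$ be symmetric. For almost every initial condition there is $C$ such that
\[
\int_0^T\beta\sum_{i,j,k}P_{ij}P_{ik}\,[q(z_j-z_k)]_+\,dt\leq CT\quad\text{for all }T\geq1,
\]
where $[\cdot]_+$ denotes the positive part.
\end{lemma}

\begin{proof}
Let $M_i=\sum_jP_{ij}x_j$. The gradient of $x_i\T Bx_j$ with respect to $x_i$ is $Bx_j+\mathbf 1_{\{j=i\}}Bx_i$. Differentiating the softmax gives
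\begin{align*}
\operatorname{div}_{x_i}M_i
&=dP_{ii}+\sum_jP_{ij}(x_j-M_i)\T Bx_j+P_{ii}\,x_i\T B(x_i-M_i)\\
&=dP_{ii}+\frac12\sum_{j,k}P_{ij}P_{ik}\,q(x_j-x_k)+P_{ii}\big(\log P_{ii}+\mathsf H(P_i)\big).
\end{align*}
The first term is nonnegative and the last is at least $-1/e$. By Lemma~\ref{lem:mono}, $q(x_j-x_k)\geq[q(x_j-x_k)]_+-C$ along each trajectory. Let $D_T$ be the Jacobian determinant of the time-$T$ flow of \eqref{eq:x}. Liouville's formula yields
\begin{equation}\label{eq:liouville}
\log D_T\geq\frac12\int_0^T\beta\sum_{i,j,k}P_{ij}P_{ik}\,[q(z_j-z_k)]_+\,dt-CT .
\end{equation}
The flow is a diffeomorphism, and it maps $\Omega_r=\{\max_i|x_i|\leq r\}$ into $\Omega_{re^T}$. Hence $\int_{\Omega_r}D_T\leq e^{ndT}\operatorname{vol}(\Omega_r)$. The series $\sum_{T\in\mathbb N}e^{-(nd+1)T}D_T$ is therefore integrable on each $\Omega_r$, and so is finite almost everywhere. Wherever it is finite, $\log D_T\leq(nd+1)T$ for all large integers $T$. Together with \eqref{eq:liouville}, this proves the claim for those $T$. The integrand is nonnegative, so the claim follows for all $T\geq1$ after enlarging $C$.
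\end{proof}

The second lemma says that a token which gives nearly all of its attention to one cluster must join it.

\begin{lemma}[Capture]\label{lem:capture}
Let $v\in\cK$ be such that $A=\{j:z_j\to v\}$ is nonempty, and suppose that
\begin{equation}\label{eq:margin}
\limsup_{t\to\infty}v\T Bz_k<q(v)\quad\text{for every }k\notin A .
\end{equation}
Then there is $\kappa>0$ such that $P_i(A^c)\geq\kappa$ for all $i\notin A$ and all large $t$.
\end{lemma}

\begin{proof}
Fix $c_0>0$ with $v\T Bz_k\leq q(v)-c_0$ for all $k\notin A$ and large $t$. For $j\in A$ and $k\notin A$ we have $g_{jk}-g_{jj}\leq-c_0+o(1)$. Hence $P_j(A)\to1$ and $m_j\to v$ for every $j\in A$.

Fix $i\notin A$ and let $r=\log\big(P_i(A^c)/P_i(A)\big)$. Since $\frac d{dt}x_i\T Bx_j=\beta(m_i\T Bz_j+z_i\T Bm_j)$, the quantity $\dot r/\beta$ is a weighted average, over $j\in A$ and $k\notin A$, of
\begin{equation}\label{eq:drift}
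m_i\T B(z_k-z_j)+z_i\T B(m_k-m_j).
\end{equation}
At a time when $P_i(A^c)\leq\kappa$, we have $|m_i-v|\leq C\kappa+o(1)$, where neither $C$ nor the $o(1)$ term depends on $\kappa$. The first term of \eqref{eq:drift} is then at most $-c_0+C\kappa+o(1)$. By \eqref{eq:gibbs},
\[
z_i\T Bm_k\leq\max_lg_{il}\leq z_i\T Bm_i+\beta^{-1}\log n,
\]
so the second term is at most $z_i\T B(m_i-m_j)+o(1)\leq C\kappa+o(1)$.

Thus, for $\kappa$ small and $t_1$ large, $\dot r\leq-c_0\beta/2$ whenever $t\geq t_1$ and $P_i(A^c)\leq\kappa$. If $P_i(A^c)\leq\kappa$ held at some time $t\geq t_1$, it would persist and $r$ would tend to $-\infty$. Then $m_i\to v$, and $z_i\to v$ by \eqref{eq:z}, contrary to $i\notin A$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:ae}.}
Fix an initial condition for which the conclusion of Lemma~\ref{lem:volume} holds. We treat the levels in decreasing order of their values. Let $L=\{i:F_i=F\}$, and assume that every token with $F_j>F$ converges to a strict vertex.

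Let $v$ be the limit of such a token, so that $q(v)>F$, and let $A=\{j:z_j\to v\}$. We check \eqref{eq:margin} for $k\notin A$. If $F_k>F$, then $z_k$ converges to a point of $\cK\setminus\{v\}$, and the claim holds because $v$ is strict. If $F_k\leq F$, then symmetry and \eqref{eq:rowmax} give $\limsup v\T Bz_k\leq F_k<q(v)$. So Lemma~\ref{lem:capture} applies. Furthermore,
\[
q(v-z_k)=\big(q(v)-v\T Bz_k\big)+\big(q(z_k)-z_k\T Bv\big)\geq q(v)-v\T Bz_k-\gamma_k .
\]
Hence $q(z_j-z_k)\geq c$ for $j\in A$, $k\notin A$ and large $t$. The sets $L$ and $A$ are disjoint, so for $i\in L$ and large $t$,
\[
\sum_{j,k}P_{ij}P_{ik}\,[q(z_j-z_k)]_+\geq c\,P_i(A)P_i(A^c)\geq c\kappa\,P_i(A).
\]
Lemma~\ref{lem:volume} now gives $\int_0^T\beta P_i(A)\,dt\leq CT$ for $T\geq1$. Summing over the finitely many choices of $v$ accounts for all higher levels, and \eqref{eq:down} accounts for the lower ones. Thus \eqref{eq:leak} holds, and Lemma~\ref{lem:level} completes the induction.

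Finally, if $z_i\to v$ and $z_k\to v'\neq v$, then $g_{ik}-g_{ii}\to v\T Bv'-q(v)<0$. The bound on $P_{ik}$ follows from $P_{ik}\leq e^{\beta(g_{ik}-g_{ii})}$.\qed

\subsection{Proof of Theorem~\ref{thm:symcycle}}\label{pf:symcycle}
We first solve a masked version of \eqref{eq:x}, in which the softmax in row $i$ is restricted to a set $N(i)$. We then show that this solution does not converge after rescaling, and that a solution of \eqref{eq:x} is asymptotic to it.

Write $x=(u,\xi,y)\in\R^3\times\R^6\times\R^2$, with $\xi=(h,h',a,b)\in\R\times\R\times\R^2\times\R^2$. Let $J$ be the rotation of $\R^2$ by $\pi/2$, and let $B$ be the symmetric matrix with quadratic form
\[
q(x)=|u|^2+2hh'+2a\T Jb .
\]
Let $\Lambda=\{\pm e_1,\pm e_2\}\subset\R^2$. Choose unit vectors $f_\lambda\in\R^2$, $\lambda\in\Lambda$, so that the eight vectors $\pm f_\lambda$ form a regular octagon, and let $\tanh\vartheta=\frac12$. For each $(\lambda,s)\in\Lambda\times\{\pm1\}$ there is a group consisting of two \emph{anchors} and one \emph{runner}. There is also a single \emph{observer}. Their positions are as follows.
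\[
\begin{array}{lcccc}
\toprule
&u&(h,h')&(a,b)&y\\
\midrule
\text{anchors }\pm&(e^tsf_\lambda,\ e^t)&(\pm s,\ 0)&(\pm2\lambda,\ 0)&e^t\lambda\\
\text{runner}&((e^t-1)sf_\lambda,\ e^t)&(st/2,\ s\vartheta)&(t\lambda,\ \lambda)&e^t\lambda\\
\text{observer}&(0,\ e^t-1)&(0,\ 0)&(a(t),\ b(t))&e^tw(t)\\
\bottomrule
\end{array}
\]
For a token in a group, $N(i)$ consists of the two anchors of that group. For the observer, $N(i)$ consists of the other $24$ tokens.

An anchor gives equal scores to the two anchors of its group. A runner gives them scores $\pm\vartheta$, up to a common term, because $\lambda\T J\lambda=0$. As $\tanh\vartheta=\frac12$, the first two rows of the table solve the masked equations.

For the observer, put $\tau=Jb$ and $\sigma=t\tau-Ja$. Up to a common term, it gives the score $\lambda\cdot\sigma$ to a runner and $\pm2\lambda\cdot\tau$ to the anchors. These scores do not depend on $s$, so its coordinates $u,h,h'$ solve the masked equations. Define
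\[
Z=\sum_{\lambda\in\Lambda}\big(e^{\lambda\cdot\sigma}+2\cosh(2\lambda\cdot\tau)\big),\quad
\varphi=\frac1Z\sum_{\lambda\in\Lambda}e^{\lambda\cdot\sigma}\lambda,\quad
\psi=\frac4Z\sum_{\lambda\in\Lambda}\sinh(2\lambda\cdot\tau)\lambda,
\]
so that $|\varphi|\leq1$ and $|\psi|\leq2$. The remaining equations are $\dot a=t\varphi+\psi$, $\dot b=\varphi$ and $\dot w=\varphi-w$. The anchors do not contribute to the last one, since $\cosh(2\lambda\cdot\tau)$ is even in $\lambda$. Equivalently,
\begin{equation}\label{eq:observer}
\dot\sigma=\tau-J\psi,\qquad\dot\tau=J\varphi,\qquad\dot w=\varphi-w .
\end{equation}
Take initial values with $\tau\cdot J\sigma>0$ and $w=0$. Denote the resulting masked solution by $\bar x=(\bar u,\bar\xi,\bar y)$ and its attention matrix by $\bar P$.

\begin{lemma}[The observer does not settle]\label{lem:observer}
The function $w(t)$ has no limit as $t\to\infty$.
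\end{lemma}

\begin{proof}
Let $W=\tau\cdot J\sigma$. By \eqref{eq:observer}, $\dot W=\varphi\cdot\sigma+\psi\cdot\tau$. This is a continuous function of $(\sigma,\tau)$ that is positive away from the origin. If the orbit of $(\sigma,\tau)$ were bounded, it would stay in a compact subset of $\{W\geq W(0)\}$, where $\dot W$ is bounded below by a positive constant. Then $W$ would be unbounded, which is impossible. Hence the orbit is unbounded.

We use the following property of the softmax. If $r_l\to\infty$ and $(\sigma_l,\tau_l)/r_l\to(p,p')$ with $|p|_\infty>2|p'|_\infty$, then the attention concentrates on the runners that maximize $\lambda\cdot p$. Therefore
\begin{equation}\label{eq:hard}
\varphi(\sigma_l,\tau_l)\cdot p\longrightarrow|p|_\infty .
\end{equation}

Suppose that $w(t)\to w_\infty$. Since $\varphi=\dot w+w$ is bounded, the translates $\varphi(t+\cdot)$ converge weakly to the constant $w_\infty$ on bounded intervals. Choose $t_l\to\infty$ with $r_l=|(\sigma,\tau)(t_l)|\to\infty$ and $(\sigma,\tau)(t_l)/r_l\to(\sigma_*,\tau_*)\neq0$. As $\varphi$ and $\psi$ are bounded, \eqref{eq:observer} gives
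\[
(\sigma,\tau)(t_l+t)/r_l\longrightarrow(\sigma_*+t\tau_*,\tau_*)\quad\text{for every }t\geq0 .
\]
There is a unit interval $I\subset[0,\infty)$ on which $|\sigma_*+t\tau_*|_\infty>2|\tau_*|_\infty$. By \eqref{eq:hard}, dominated convergence and weak convergence,
\[
\int_Iw_\infty\cdot(\sigma_*+t\tau_*)\,dt=\int_I|\sigma_*+t\tau_*|_\infty\,dt>0 .
\]
Hence $w_\infty\neq0$. Integrating \eqref{eq:observer} gives $\tau=tJw_\infty+o(t)$ and $\sigma=\frac12t^2Jw_\infty+o(t^2)$. By \eqref{eq:hard} again, $\varphi(t)\cdot Jw_\infty\to|Jw_\infty|_\infty>0$. But the weak limit of its translates is $w_\infty\cdot Jw_\infty=0$, a contradiction.
\end{proof}

\begin{lemma}[Removing the mask]\label{lem:shadow}
There is a solution $x$ of \eqref{eq:x} such that $x_i(t)-\bar x_i(t)\to0$ for every $i$.
\end{lemma}

\begin{proof}
Write $\epsilon_p(t)=\exp(-e^t/p)$. We have $\bar u,\bar y=O(e^t)$ and $\bar\xi=O(t^2)$. The table shows that, for large $t$,
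\begin{equation}\label{eq:hidden}
\bar u_i\cdot(\bar u_l-\bar u_j)\geq e^t-1\quad\text{whenever }l\in N(i),\ j\notin N(i).
\end{equation}
Fix a large $t_0$. For $T>t_0$, let $x$ be the solution of \eqref{eq:x} with $x(T)=\bar x(T)$. The constants below do not depend on $t_0$ or $T$. The difference $\Delta=x-\bar x$ satisfies
\begin{equation}\label{eq:delta}
\dot\Delta_i=\sum_jP_{ij}\Delta_j+\sum_j(P_{ij}-\bar P_{ij})\bar x_j .
\end{equation}
Denote its three blocks by $\Delta^u,\Delta^\xi,\Delta^y$, and let $\|\cdot\|$ be the maximum over tokens of the Euclidean norm.

Consider an interval $[t_1,T]\subset[t_0,T]$ on which $\|\Delta^u\|,\|\Delta^\xi\|\leq e^{-t}$. On it, the scores of $x$ and $\bar x$ differ by at most $C(e^t\|\Delta^u\|+t^2\|\Delta^\xi\|)\leq C$. The $\xi$-block contributes $O(t^4)$ to each score, so \eqref{eq:hidden} gives $P_{ij}\leq\epsilon_2$ for $j\notin N(i)$. Since the softmax is Lipschitz,
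\[
\max_{i,j}|P_{ij}-\bar P_{ij}|\leq C\big(\epsilon_2+e^t\|\Delta^u\|+t^2\|\Delta^\xi\|\big).
\]

In the $u$-block, the last sum in \eqref{eq:delta} is $O(e^t\epsilon_2)$. For a token in a group, this holds because $\bar u_j$ is the same for both $j\in N(i)$ and the rows of $P-\bar P$ sum to zero. The same reason applies to the third coordinate of the observer. For its first two coordinates, consider the map that negates the first two coordinates of $u$ together with $h$ and $h'$. It preserves $B$, fixes the observer in $\bar x$, and exchanges the groups $(\lambda,s)$ and $(\lambda,-s)$. By uniqueness, $x$ has the same symmetry. The observer therefore gives equal attention to mirrored tokens, and the sum vanishes in these two coordinates. We obtain
\begin{align*}
\|\dot\Delta^u\|&\leq\|\Delta^u\|+Ce^t\epsilon_2,\\
\|\dot\Delta^\xi\|&\leq Ct^4\|\Delta^\xi\|+Ct^2\big(\epsilon_2+e^t\|\Delta^u\|\big),\\
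\|\dot\Delta^y\|&\leq\|\Delta^y\|+Ce^t\big(\epsilon_2+e^t\|\Delta^u\|+t^2\|\Delta^\xi\|\big).
\end{align*}

For fixed $C$ and $p$, we have $\int_t^\infty Ce^{Cs^5}\epsilon_p(s)\,ds\leq\epsilon_{p+1}(t)$ for all large $t$. Apply Gr\"onwall's inequality backward from $\Delta(T)=0$ to the three lines in turn. If $t_0$ is large enough, then on $[t_1,T]$,
\begin{equation}\label{eq:shadow}
\|\Delta^u\|\leq\epsilon_3,\qquad\|\Delta^\xi\|\leq\epsilon_4,\qquad\|\Delta^y\|\leq\epsilon_5 .
\end{equation}
These bounds are strictly smaller than $e^{-t}$, so by continuity they hold on all of $[t_0,T]$. In particular $x(t_0)$ is bounded uniformly in $T$, and converges along a sequence $T\to\infty$. By continuous dependence, the solution through the limit satisfies \eqref{eq:shadow} for all $t\geq t_0$.
\end{proof}

For the solution in Lemma~\ref{lem:shadow}, the rescaled $y$-coordinate of the observer is $w(t)+o(1)$. By Lemma~\ref{lem:observer} it does not converge.

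The matrix $B$ has $6$ positive, $3$ negative and $2$ zero eigenvalues. Let $B'$ be symmetric with at least $8$ positive and $5$ negative eigenvalues. Then $E\T B'E=B$ for some injective linear map $E$, obtained by sending the two null directions to isotropic vectors in two further planes of signature $(1,1)$. The tokens $Ex_i$ solve \eqref{eq:x} for $B'$, which proves the second assertion.\qed

\subsection{Proofs of Theorem~\ref{thm:rot} and Corollary~\ref{cor:random}}\label{pf:rot}
Let $\omega=e^{\ii\pi/k}$ and define $R>0$ by $R^2(1-\cos(\pi/k))=2$. At a large time $t_0$, prescribe
\[
z_0(t_0)=(1,0),\qquad z_j(t_0)=v_j:=(\omega^{2j},R\omega^j)\quad(j=1,\dots,2k).
\]
The reflection $(\zeta,\chi)\mapsto(\zeta,-\chi)$ preserves $B_\theta$, fixes $z_0(t_0)$ and permutes the $v_j$. Hence $z_0(t)=(\zeta(t),0)$ for all $t$. As the convex hulls decrease, the first coordinate of every token stays in the closed unit disk for $t\geq t_0$.

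We first show that the tokens $j\geq1$ hardly move. We have $q(v_j)\geq R^2$. On the other hand, $v_j\T Bv_l\leq1+R^2\cos(\pi/k)=R^2-1$ for $l\neq j$, and $v_j\T Bz_0\leq1\leq R^2-1$. Choose $\delta>0$ so small that $\cos(\pi/k)-2\delta\geq\cos(\theta/2)$, and so that the condition $\max_{j\geq1}|z_j-v_j|\leq\delta$ implies $g_{jj}\geq g_{jl}+\frac12$ for all $j\geq1$ and $l\neq j$. While this condition holds, $|\dot z_j|\leq Ce^{-\beta/2}$ with $C$ independent of $t_0$. If $t_0$ is large, it therefore holds for all $t\geq t_0$.

Write $\zeta=re^{\ii\phi}$, let $\mu$ be the first coordinate of $m_0$, and set $r_0=\cos(3\theta/2)>0$. Some $\omega^{2j}$ lies within angle $\pi/k$ of $e^{\ii(\theta+\phi)}$. By \eqref{eq:gibbs}, as long as $r\geq r_0/2$,
\[
\re\big(e^{-\ii(\theta+\phi)}\mu\big)\geq\cos(\pi/k)-\delta-\frac{\log n}{\beta r}\geq\cos(\theta/2),
\]
provided that $t_0$ is large. Since $|\mu|\leq1$, the point $e^{-\ii\phi}\mu$ lies in the convex hull of the arc $\{e^{\ii\alpha}:\theta/2\leq\alpha\leq3\theta/2\}$. From $\dot\zeta=\mu-\zeta$ and $r\leq1$ we get
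\[
\dot r\geq r_0-r,\qquad\dot\phi\geq\sin(\theta/2).
\]
As $r(t_0)=1$, it follows that $r\geq r_0$ for all $t\geq t_0$ and that $\phi\to\infty$. Thus $z_0$ does not converge. Finally, $\cK$ contains a point within $\delta$ of each $v_j$, so
\[
\max_{y\in\cK}z_0\T By-q(z_0)\geq r\cos(\theta/2)-r^2\cos\theta\geq r_0\big(\cos(\theta/2)-\cos\theta\big)>0 .
\]
Hence no limit point of $z_0$ lies in $\cS$.\qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:random}.}
It suffices to find an injective $E\in\R^{d\times4}$ with $E\T BE=B_{\pi/4}$, and to apply $E$ to the solution of Theorem~\ref{thm:rot} with $k=9$.

Partition $B$ into blocks so that $B_{11}$ has size $(d-8)\times(d-8)$. By the semicircle law \cite[Chapter 2]{bs}, the empirical spectral distribution of $(B_{11}+B_{11}\T)/\sqrt d$ converges to a centered semicircle distribution. With probability tending to $1$, this matrix therefore has at least $10$ eigenvalues of each sign. Condition on such a block $B_{11}$. The form $q$ then takes both signs on every subspace of $\R^{d-8}\times\{0\}$ of codimension at most $9$. We can thus choose nonzero vectors $u_1,\dots,u_4\in\R^{d-8}\times\{0\}$, one at a time, with
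\[
q(u_j)=0,\qquad u_j\cdot u_l=u_j\T Bu_l=u_l\T Bu_j=0\quad(l<j).
\]
The matrix $U$ with these columns has rank $4$, depends only on $B_{11}$, and satisfies $U\T BU=0$.

The determinant of the last eight rows of $[\,BU\ \ B\T U\,]$ is a nonzero polynomial in the entries of $B_{21}$ and $B_{12}$. So $[\,BU\ \ B\T U\,]$ has rank $8$ almost surely. For every $M\in\R^{4\times4}$ we can then solve $Y\T BU=M$ and $Y\T B\T U=0$ simultaneously. This shows that the differential $Y\mapsto Y\T BU+U\T BY$ of the map $E\mapsto E\T BE$ at $U$ is surjective. By the submersion theorem, for small $\epsilon>0$ there is $E$ close to $U$, and hence injective, with $E\T BE=\epsilon B_{\pi/4}$. Dividing $E$ by $\sqrt\epsilon$ completes the proof.\qed

\section{Conclusion}
Convergence of the rescaled tokens from every initial condition does not extend from positive definite query--key matrices to general ones. It fails for some symmetric indefinite matrices, for some arbitrarily small non-symmetric perturbations of the identity, and for large random matrices. Clustering itself does not require definiteness. For every symmetric matrix the tokens approach the stationary set of the limit polytope, and from almost every initial condition they converge to its vertices.

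The initial conditions in our counterexamples have a mirror symmetry and belong to a null set. They do not decide whether clustering holds almost everywhere for non-symmetric $B$, where the proof of Lemma~\ref{lem:mono} no longer applies. Our results also concern the continuous-time model with identity value matrix. Extending them to layers with a fixed step size requires control of the second-order terms in Lemma~\ref{lem:mono}, which have no sign when $B$ is indefinite.

\begin{thebibliography}{99}

\bibitem{afz} A. Alcalde, G. Fantuzzi, and E. Zuazua. Clustering in pure-attention hardmax transformers and its role in sentiment analysis. \emph{SIAM Journal on Mathematics of Data Science}, 2025.

\bibitem{agr} A. Alcalde, B. Geshkovski, and D. Ruiz-Balet. Attention's forward pass and Frank--Wolfe. arXiv preprint, 2025.

\bibitem{bs} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.

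\bibitem{blackwell} D. Blackwell. Finite non-homogeneous chains. \emph{Annals of Mathematics}, 46, 1945.

\bibitem{burger} M. Burger, S. Kabri, Y. Korolev, T. Roith, and L. Weigand. Analysis of mean-field models arising from self-attention dynamics in transformer architectures with layer normalization. \emph{Philosophical Transactions of the Royal Society A}, 2025.

\bibitem{castin} V. Castin, P. Ablin, J. A. Carrillo, and G. Peyr\'e. A unified perspective on the dynamics of deep transformers. arXiv preprint, 2025.

\bibitem{gh} A. Gaunersdorfer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. \emph{Games and Economic Behavior}, 11, 1995.

\bibitem{glpr} B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. The emergence of clusters in self-attention dynamics. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{perspective} B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on transformers. \emph{Bulletin of the American Mathematical Society}, 62, 2025.

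\bibitem{ghadimi} S. Ghadimi. Conditional gradient type methods for composite nonlinear and stochastic optimization. \emph{Mathematical Programming}, 173, 2019.

\bibitem{kpr} N. Karagodin, Y. Polyanskiy, and P. Rigollet. Clustering in causal attention masking. In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{mrp} J. Marks, G. Rioux, and R. Passeggeri. Averaged mirror descent and dual gradient methods: Convergent algorithms for entropic Gromov--Wasserstein problems. arXiv preprint, 2026.

\bibitem{pham} D.-T. Pham et al. Dynamical properties of tokens in self-attention and effects of positional encoding. In \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem{sander} M. E. Sander, P. Ablin, M. Blondel, and G. Peyr\'e. Sinkformers: Transformers with doubly stochastic attention. In \emph{International Conference on Artificial Intelligence and Statistics}, 2022.

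\bibitem{shapley} L. S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}. Princeton University Press, 1964.

\bibitem{smk} B. Swenson, R. Murray, and S. Kar. On best-response dynamics in potential games. \emph{SIAM Journal on Control and Optimization}, 56, 2018.

\bibitem{vaswani} A. Vaswani et al. Attention is all you need. In \emph{Advances in Neural Information Processing Systems}, 2017.

\end{thebibliography}

\end{document}
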